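# The Edge Density Barrier Revisited: A Short Proof of the Computational Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Cao, Yang, Lu, Liu and Wang proved a general lower bound for testing graph structure in Gaussian graphical models under the oracle computational model. It says that polynomially many queries are useless when the vertex cut numbers of the alternatives have geometrically decaying counts and the signal lies below an explicit threshold. We give a short, self-contained proof. The mean value theorem turns the log-correlation of two likelihood ratios into a single covariance, and a union bound over a vertex cut controls that covariance. One truncation then completes the argument. The resulting bound holds in every dimension, has an explicit constant, and covers adaptive and randomized algorithms.

## 1 Introduction

In combinatorial inference, one tests whether the graph of a graphical model has a given structure, such as a large clique. Neykov, Lu and Liu [10] studied the information-theoretic limits of such tests. Lu et al. [8] studied tests that reach the data through at most $d^\eta$ statistical queries, where $d$ is the dimension. Their main result, Theorem 7, describes a family of alternatives by its weak edge density $\mu$ and its vertex cut ratio $\zeta$. If $\liminf\zeta>1$, then subject to two conditions that do not involve the sample size $n$, all such tests are asymptotically powerless at signal strength

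$$\theta\le\frac{\kappa\log\zeta}{\log d+\log\zeta}\cdot\frac1{\sqrt{\mu n}},$$

where $\kappa$ is a small constant.

We reprove this theorem. We keep the standard reduction to correlations of likelihood ratios and replace both technical parts of the original proof.

1. **Correlation of two alternatives.** The original expands four log-determinants and bounds the differences of trace powers by two closed-walk lemmas taken from [10] (Lemmas B.3 and B.5 of [8]). We observe that the four terms form a mixed second difference. They therefore equal one second derivative, $\frac{\theta^2}{2}\operatorname{Tr}(A\Sigma B\Sigma)$. Each factor $\Sigma$ crosses the cut once, so a union bound replaces the enumeration of closed walks.

2. **Alternatives detected by one query.** The original fills the levels of the cut number extremally, applies a rearrangement inequality, differentiates a geometric series twice, solves for the last level filled, and sums a second series ((B.7)–(B.13) of [8]). We split pairs at one fixed cut size. This gives an inequality of the form $2m^2\le m^2+\text{error}$ for the number $m$ of alternatives detected.

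The shorter argument also needs less: $\zeta$ may tend to one, and $\kappa$ depends on $\eta$ alone.

**Related Work.** Statistical queries were introduced by Kearns [7], and the oracle model of [8] descends from Wang, Gu and Liu [12]. Answering with null expectations and applying the Cauchy–Schwarz inequality to the detected alternatives is the method of Szörényi [11] and Feldman et al. [6]. Setting aside rare pairs with large overlap is also a known idea, used in statistical dimension bounds [2] and in the Franz–Parisi criterion [1, 4]. The expansion of Gaussian covariances over walks is developed by Malioutov, Johnson and Willsky [9]. The use of vertex cuts comes from [8], and discarding odd-order terms by their sign comes from [8, 10].

Related computational lower bounds treat Ising models [3], planted regular subgraphs in Gaussian graphical models [2, §8.5], and independent edge observations [5]. The proof in [8] is the only earlier proof of the general theorem that we know. No result from these papers is assumed below.

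**Notation.** Graphs have vertex set $V=\{1,\dots,d\}$. For an edge set $S$, we write $V(S)$ for its set of endpoints and $A_S$ for its adjacency matrix. The law $N(0,\Theta^{-1})$ is denoted by $\mathbb P_\Theta$, and $a\wedge b=\min(a,b)$.

## 2 Background

This section fixes the setting. We describe the testing problem in §2.1 and the computational model in §2.2.

### 2.1 Separators, Edge Density and Vertex Cuts

We test $\Theta\in\mathcal C_0$ against $\Theta\in\mathcal C_1$, where $\mathcal C_0$ and $\mathcal C_1$ are sets of precision matrices. Let $G_0=(V,E_0)$ be a null graph with adjacency matrix $A_0$. A *null-alternative separator* with null base $G_0$ is a nonempty family $\mathcal E$ of nonempty edge sets, each disjoint from $E_0$, whose addition to $G_0$ gives an alternative graph. At signal strength $\theta>0$, this means

$$\Theta_0=I+\theta A_0\in\mathcal C_0,\qquad \Theta_S=I+\theta(A_0+A_S)\in\mathcal C_1\quad(S\in\mathcal E).$$

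Subscripts $0$ and $S$ refer to these two laws. Let $s$ bound the maximum degree of all the graphs $(V,E_0\cup S)$.

**Definition 2.1** (Weak Edge Density)**.** We set

$$\mu=\max_{S,S'\in\mathcal E:\ S\cap S'\ne\emptyset}\frac{|S\cap S'|}{|V(S\cap S')|^2}.$$

**Definition 2.2** (Vertex Cut Number and Ratio)**.** Let $\gamma(S,S')$ be the least size of a set $U\subseteq V(S\cup S')$ that meets every path from $V(S)$ to $V(S')$ in $(V,E_0\cup S\cup S')$, including paths of length zero. Put

$$k=\max_{S,S'\in\mathcal E}\gamma(S,S'),\qquad N_j=\max_{S\in\mathcal E}\big|\{S'\in\mathcal E:\gamma(S,S')=j\}\big|.$$

The *vertex cut ratio* is at least $\zeta$ if $N_j\ge\zeta N_{j+1}$ for $1\le j<k$.

Every such $U$ contains $V(S)\cap V(S')$, and a graph on $v$ vertices has at most $v^2/2$ edges. Hence

$$|S\cap S'|\le\mu\gamma^2(S,S'),\qquad 0<\mu\le1/2,\qquad k\le d.\tag{2.1}$$

### 2.2 Oracle Computational Model

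A query is a function $q:\mathbb R^d\to\mathbb R$ for which

$$\|q\|_{\psi_1,\Theta}=\sup_{p\ge1}p^{-1}\big(\mathbb E_\Theta|q(X)|^p\big)^{1/p}$$

is finite under the laws considered. Our proof also applies if $q$ is centered in this definition.

When $X\sim\mathbb P_\Theta$, an oracle $r$ returns answers $Z_q$ which, with a prescribed high probability, all satisfy

$$|Z_q-\mathbb E_\Theta q|\le\tau\|q\|_{\psi_1,\Theta}.\tag{2.2}$$

As in [8], the only property of the tolerance that we use is $\tau\ge\sqrt{2/n}$. Our oracle will satisfy (2.2) surely.

An algorithm $\mathscr A$ makes at most $T$ queries. Each may depend on the earlier answers and on a random seed. Its risk is

$$R_n(\mathcal C_0,\mathcal C_1,\mathscr A,r)=\inf_\psi\Big[\sup_{\Theta\in\mathcal C_0}\mathbb P_\Theta(\psi=1)+\sup_{\Theta\in\mathcal C_1}\mathbb P_\Theta(\psi=0)\Big],$$

where $\psi$ ranges over tests based on the answers and the seed. A constant test shows that $R_n\le1$.

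## 3 Main Results

We now state the lower bound, compare it with the formulation in [8], and apply it to subgraph detection.

**Theorem 3.1** (Computational Lower Bound)**.** Let $\mathcal E$ be a null-alternative separator with weak edge density $\mu$ and vertex cut ratio at least $\zeta>1$. Let $\eta>0$ and $\kappa=1/[15(2\eta+5)]$. If

$$\theta\le\frac{\kappa\log\zeta}{\log d+\log\zeta}\sqrt{\frac1{\mu n}}\ \wedge\ \frac{\sqrt\mu}{4s}\ \wedge\ \frac1{2k\sqrt\mu},\tag{3.1}$$

then there is an oracle $r$ such that every algorithm $\mathscr A$ with $T\le d^\eta$ satisfies

$$R_n(\mathcal C_0,\mathcal C_1,\mathscr A,r)\ge1-1/d.$$

In particular, $R_n\to1$ as $d\to\infty$. If $\mathscr A$ is deterministic, then $R_n=1$.

*Proof.* The proof is in §4.1. □

**Remark 3.2.** We take the hypotheses of [8, Theorem 7] from the appendix of that paper, the part available to us. They appear in its proof (§B.1.1) and in its generalization (Theorem A.5). The middle term of (3.1) is $\sqrt\mu/(4s)$ in the former and $\sqrt\mu/(8s)$ in the latter, so Theorem 3.1 covers both.

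That appendix prints the maximum over $S$ inside the set counted by $N_j$. Read literally, the maximum equals $|V(S')|\ge2$, so level one is empty and the ratio cannot exceed one. The computations in [8, §A.2 and §B.3.1] instead fix $S$ and count $S'$, and we follow them. Requiring the ratio bound for each $S$ separately, or also at $j=0$, implies our hypothesis.

**Corollary 3.3** (Subgraph Detection)**.** Let $\alpha\in(0,1/2)$, and let $H$ be a graph on $v\le d^\alpha\wedge(d/4)$ vertices, none isolated. Let $\mathcal E$ consist of all copies of $H$ in $V$, and put $\mathcal C_0=\{I\}$ and $\mathcal C_1=\{I+\theta A_S:S\in\mathcal E\}$. The conclusions of Theorem 3.1 hold if

$$\theta\le\frac{(1-2\alpha)\kappa}{2\sqrt n}\wedge\frac1{8v}.$$

*Proof.* The proof is in §4.2. □

Cliques and nearest neighbor graphs are the cases treated in Corollaries A.1 and A.2 of [8].

## 4 Proofs of the Main Results

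Here we derive the theorem from two estimates on the likelihood ratios $L_S=\mathrm d\mathbb P_S/\mathrm d\mathbb P_0$, and then deduce the corollary.

### 4.1 Proof of Theorem 3.1

The first estimate says that alternatives separated by a small cut are weakly correlated. The second compares the oracle's tolerance under an alternative with the variance under the null. Both are proved in §5.

**Lemma 4.1.** Under (3.1), all $S,S'\in\mathcal E$ satisfy $\mathbb E_0[L_SL_{S'}]\le1+9\mu\theta^2\gamma^2(S,S')$.

**Lemma 4.2.** Under (3.1), all $S\in\mathcal E$ and all queries $q$ satisfy $\operatorname{Var}_0(q)\le25\|q\|_{\psi_1,S}^2$.

**The threshold.** Let $\ell=(2\eta+5)(1+\log d/\log\zeta)$. The first condition in (3.1) reads $15\ell\theta\sqrt{\mu n}\le1$, so Lemma 4.1 gives

$$\mathbb E_0[(L_S-1)(L_{S'}-1)]\le\frac{\gamma^2(S,S')}{25n\ell^2}.\tag{4.1}$$

For $\ell<j\le k$ we have $N_j\le\zeta^{1-j}N_1\le d^{-2\eta-5}|\mathcal E|$. Since $k\le d$, it follows that

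$$\sum_{S,S':\ \gamma(S,S')>\ell}\gamma^2(S,S')\le|\mathcal E|\sum_{\ell<j\le k}j^2N_j\le d^{-2\eta-2}|\mathcal E|^2.\tag{4.2}$$

**One query.** For a query $q$, define

$$\mathcal C^+(q)=\big\{S\in\mathcal E:\mathbb E_Sq-\mathbb E_0q>\sqrt{2/n}\,\|q\|_{\psi_1,S}\big\},\qquad\mathcal C(q)=\mathcal C^+(q)\cup\mathcal C^+(-q).$$

Put $m=|\mathcal C^+(q)|$, $\sigma^2=\operatorname{Var}_0(q)$ and $F=\sum_{S\in\mathcal C^+(q)}(L_S-1)$. If $\sigma=0$, then $q$ is constant almost everywhere and $m=0$. Otherwise, Lemma 4.2 and the Cauchy–Schwarz inequality give

$$m\sqrt{\frac2n}\,\frac\sigma5\le\sum_{S\in\mathcal C^+(q)}(\mathbb E_Sq-\mathbb E_0q)=\mathbb E_0[(q-\mathbb E_0q)F]\le\sigma(\mathbb E_0F^2)^{1/2}.$$

Cancel $\sigma$, square, and apply (4.1). Splitting the pairs at $\gamma=\ell$ and using (4.2), we obtain

$$2m^2\le\sum_{S,S'\in\mathcal C^+(q)}\frac{\gamma^2(S,S')}{\ell^2}\le m^2+\frac{d^{-2\eta-2}|\mathcal E|^2}{\ell^2}.$$

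Thus $m\le d^{-\eta-1}|\mathcal E|/\ell$. The same bound holds for $-q$, and $\ell\ge2$, so

$$|\mathcal C(q)|\le d^{-\eta-1}|\mathcal E|.\tag{4.3}$$

**The oracle.** Under $\mathbb P_\Theta$, let $r$ answer $\mathbb E_0q$ if $|\mathbb E_\Theta q-\mathbb E_0q|\le\sqrt{2/n}\,\|q\|_{\psi_1,\Theta}$, and answer $\mathbb E_\Theta q$ otherwise. This oracle satisfies (2.2).

Fix the seed, and let $q_1,q_2,\dots$ be the at most $d^\eta$ queries made under $\mathbb P_0$. If $S\notin\bigcup_t\mathcal C(q_t)$, induction on $t$ shows that the queries and answers under $\mathbb P_S$ are the same as under $\mathbb P_0$. By (4.3), this covers at least a fraction $1-1/d$ of $\mathcal E$. Averaging over the seed gives, for every test $\psi$,

$$\mathbb P_0(\psi=1)+\frac1{|\mathcal E|}\sum_{S\in\mathcal E}\mathbb P_S(\psi=0)\ge1-\frac1d.$$

Hence $R_n\ge1-1/d$. If $\mathscr A$ is deterministic, one fixed $S$ produces the null answers, and so $R_n=1$. □

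### 4.2 Proof of Corollary 3.3

Take $E_0=\emptyset$. Then $\gamma(S,S')=|V(S)\cap V(S')|$ and $k=v$, and we may take $s=v$. Two copies of $H$ can share exactly one edge, so $1/4\le\mu\le1/2$. The last two terms of (3.1) are therefore at least $1/(8v)$.

By symmetry, $N_j$ is proportional to $\binom vj\binom{d-v}{v-j}$. For $1\le j<v$ this gives

$$\frac{N_j}{N_{j+1}}=\frac{(j+1)(d-2v+j+1)}{(v-j)^2}\ge\frac d{v^2}\ge d^{1-2\alpha}.$$

With $\zeta=d^{1-2\alpha}$, the first term of (3.1) is at least $(1-2\alpha)\kappa/(2\sqrt n)$. Theorem 3.1 now applies. □

## 5 Proofs of Auxiliary Results in §4

Both lemmas follow from second differences of one function. Fix $S,S'\in\mathcal E$ and write $A=A_S$, $B=A_{S'}$ and $\gamma=\gamma(S,S')$. For $|a|,|b|\le1$, put

$$W=\theta(A_0+aA+bB),\qquad\Sigma=(I+W)^{-1},\qquad\delta=\sqrt\mu/2<0.36.$$

The symmetric matrix $W$ has absolute row sums at most $2s\theta\le\delta$. Hence $\|W\|_2\le\delta$, and $I+W$ is positive definite. The Gaussian integral gives

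$$\Phi(a,b):=\log\mathbb E_0\,e^{-\theta X^\top(aA+bB)X/2}=\tfrac12\log\det\Theta_0-\tfrac12\log\det(I+W).$$

In particular, $\Phi(0,0)=0$ and $L_S=e^{-\theta X^\top AX/2-\Phi(1,0)}$, and similarly for $L_{S'}$. Differentiating $\partial_a\Phi=-\frac\theta2\operatorname{Tr}(A\Sigma)$ yields

$$\partial_b\partial_a\Phi=\frac{\theta^2}2\operatorname{Tr}(A\Sigma B\Sigma),\qquad\partial_a^2\Phi=\frac{\theta^2}2\operatorname{Tr}(A\Sigma A\Sigma).$$

*Proof of Lemma 4.1.* Apply the mean value theorem first in $a$ and then in $b$. At some point $(a,b)\in(0,1)^2$,

$$\log\mathbb E_0[L_SL_{S'}]=\Phi(1,1)-\Phi(1,0)-\Phi(0,1)+\Phi(0,0)=\frac{\theta^2}2\operatorname{Tr}(A\Sigma B\Sigma).\tag{5.1}$$

At this point the entries of $W$ are nonnegative.

Let $U$ be a cut of size $\gamma$ as in Definition 2.2. The entry $(W^p)_{ij}$ is the total weight of the walks of length $p$ from $i$ to $j$. A walk from $V(S)$ to $V(S')$ is at some $u\in U$ at some time $t$. A union bound over $t$ and $u$ gives

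$$w_p:=\sum_{i\in V(S),\,j\in V(S')}(W^p)_{ij}\le\sum_{t=0}^p\sum_{u\in U}\sum_{i,j\in V}(W^t)_{iu}(W^{p-t})_{uj}\le(p+1)\gamma\delta^p.$$

The matrices $A$ and $B$ have entries in $\{0,1\}$ and are supported on $V(S)^2$ and $V(S')^2$. Hence

$$0\le\operatorname{Tr}(AW^pBW^{p'})\le w_pw_{p'}.$$

Now substitute $\Sigma=\sum_{p\ge0}(-W)^p$ for both factors in (5.1). The term $p=p'=0$ is $\operatorname{Tr}(AB)=2|S\cap S'|\le2\mu\gamma^2$, by (2.1). The two terms with $p+p'=1$ are nonpositive. The remaining terms total at most

$$\gamma^2\sum_{p+p'\ge2}(p+1)(p'+1)\delta^{p+p'}=\gamma^2\big[(1-\delta)^{-4}-1-4\delta\big]\le28\gamma^2\delta^2=7\mu\gamma^2.$$

The inequality holds because the bracket divided by $\delta^2$ increases with $\delta$ and is below $28$ at $\delta=0.36$.

Therefore $\mathbb E_0[L_SL_{S'}]\le e^x$ with $x=\frac92\mu\theta^2\gamma^2$. The last condition in (3.1) gives $x\le9/8$, and $e^x\le1+2x$ on $[0,9/8]$. □

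*Proof of Lemma 4.2.* By (2.1) with $S'=S$ and by (3.1), we have $\theta^2|S|\le\mu k^2\theta^2\le1/4$. Taylor's theorem gives $a\in(-1,1)$ such that

$$\log\mathbb E_0[L_S^{-1}]=\Phi(1,0)+\Phi(-1,0)=\partial_a^2\Phi(a,0)\le\frac{\theta^2}2\|\Sigma\|_2^2\|A\|_F^2\le\frac{\theta^2|S|}{(1-\delta)^2}<\log2.$$

The Cauchy–Schwarz inequality then gives

$$\operatorname{Var}_0(q)\le\mathbb E_0q^2\le\big(\mathbb E_0[q^4L_S]\big)^{1/2}\big(\mathbb E_0[L_S^{-1}]\big)^{1/2}\le16\sqrt2\,\|q\|_{\psi_1,S}^2\le25\|q\|_{\psi_1,S}^2.$$

For the centered norm, apply this to $q-\mathbb E_Sq$. □
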